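\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\B}{\operatorname{B}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\one}{\mathds{1}}
\newcommand{\wh}{\widehat}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}

\begin{document}

\title{Minimax Rates for Generative Quantile Regression via Second Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Schmidt-Hieber and Zamolodtchikov that a thresholded local polynomial estimator recovers a $\beta$-smooth conditional distribution at the rate $n^{-\beta/(2\beta+d)}$ in averaged Wasserstein-$1$ loss. One pathwise inequality reduces the claim to a Taylor remainder and the variances of two i.i.d.\ averages. For the matching lower bound, we use a submodel that is affine in its parameter, so that its smoothness can be read off directly.
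\end{abstract}

\section{Introduction}
\label{sec.intro}

A conditional generative model takes a covariate $X$ and independent noise, and returns a variable that should be distributed like a response $Y$ given $X.$ For univariate $Y,$ the conditional quantile function is such a model. Learning a generator from data then amounts to quantile regression at all levels at once.

Schmidt-Hieber and Zamolodtchikov \cite{SZ} determined how well this can be done. If $X$ is $d$-dimensional and the conditional cumulative distribution function (cdf) is $\beta$-smooth in the covariate, the minimax rate is $n^{-\beta/(2\beta+d)},$ the same as for estimating a regression function \cite{Stone}. To our knowledge, theirs is the only proof for this loss and this class that covers every $\beta>0.$ Its upper bound goes through the local polynomial weights, a covering argument, and a matrix Bernstein inequality applied conditionally on the local sample size. Its lower bound embeds Gaussian regression into the model by means of the Fa\`a di Bruno formula and Hermite polynomials.

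We prove both bounds without these tools. The assumptions, the estimator, the bandwidth and the threshold are those of \cite{SZ}, and are recalled in Section \ref{sec.2}. Section \ref{sec.3} states the two bounds, explains where the savings come from, and identifies the ideas that we borrow. Section \ref{sec.4} concludes. The appendix contains the complete proofs, which use no result from the statistical literature.

\medskip
\noindent\textbf{Notation.} On $\RR^d,$ we write $\|\cdot\|$ for the maximum norm and $\B(x,h)$ for its closed balls. The Euclidean norm of a vector and the Frobenius norm of a matrix are both written $\|\cdot\|_2,$ and $\lambda_1(M)$ is the smallest eigenvalue of a symmetric matrix $M.$ For $g\colon\RR\to\RR,$ set $\|g\|_{L^1}:=\int_\RR|g(t)|\,dt.$ For a multi-index $\alpha\in\{0,1,\dots\}^d,$ the symbols $|\alpha|,$ $\alpha!,$ $x^\alpha$ and $\partial^\alpha$ have their usual meaning. Derivatives always act on the covariate.

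\section{Problem setup}
\label{sec.2}

Let $(X,Y)$ take values in $[0,1]^d\times\RR$ and write $F(t|x):=\PP\{Y\le t\,|\,X=x\}.$ We observe $n$ i.i.d.\ copies $(X_1,Y_1),\dots,(X_n,Y_n),$ independent of $(X,Y).$

\subsection{Model and loss}

An estimator $\wh F(t|x)$ is a real-valued measurable function of $t,$ $x$ and the sample. Its risk is
\begin{align*}
\mR(\wh F):=\E\bigg[\int_\RR\big|\wh F(t|X)-F(t|X)\big|\,dt\bigg].
\end{align*}
When $\wh F(\cdot|x)$ is a cdf, the inner integral is a Wasserstein-$1$ distance. In that case $\mR(\wh F)$ equals $\E|\wh F^{-1}(U|X)-F^{-1}(U|X)|$ for an independent uniform variable $U$ on $[0,1],$ which is the generative risk of \cite{SZ}. The theorems of \cite{SZ} are stated for $\mR,$ and we work with $\mR$ throughout.

\subsection{Local polynomial estimators}

Fix an integer $\ell\ge0$ and let $V(u):=(u^\alpha/\alpha!)_{|\alpha|\le\ell}\in\RR^m,$ where $m=\binom{\ell+d}{d}.$ For a point $x\in[0,1]^d$ and a bandwidth $h>0,$ put
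\begin{align*}
v_i:=V\Big(\frac{X_i-x}{h}\Big)\one\big(X_i\in\B(x,h)\big),\qquad D_n(x):=\frac1{nh^d}\sum_{i=1}^nv_iv_i^T.
\end{align*}
Given a threshold $\lambda>0,$ the estimator of \cite[equation (9)]{SZ} can be written as
\begin{align}
\label{eq.estimator}
\wh F_n(t|x):=\begin{dcases}
V(0)^TD_n(x)^{-1}\frac1{nh^d}\sum_{i=1}^nv_i\one(Y_i\le t)&\text{if }\lambda_1(D_n(x))\ge\lambda,\\
\one(t\ge0)&\text{otherwise.}
\end{dcases}
\end{align}
The threshold will be expressed through $D:=\int_{[0,1]^d}V(u)V(u)^T\,du.$ This is the Gram matrix of linearly independent monomials, so $\lambda_1(D)>0.$

\subsection{Smoothness and tail assumptions}

From now on, $\beta=\ell+\gamma$ with $\gamma\in(0,1].$ We also fix $K,C,\delta>0$ and $0<\ul p\le\ol p<\infty.$

\begin{definition}[Smoothness class]
\label{def.smooth}
A conditional cdf $F$ lies in $\mD(K,\beta)$ if each function $F(t|\cdot)$ has partial derivatives up to order $\ell$ on $[0,1]^d,$ and
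\begin{align*}
\big\|\partial^\alpha F(\cdot|x)-\partial^\alpha F(\cdot|y)\big\|_{L^1}\le K\|x-y\|^\gamma\qquad\text{whenever }|\alpha|=\ell\text{ and }x,y\in[0,1]^d.
\end{align*}
\end{definition}

\begin{assumption}
\label{ass}
The covariate $X$ has a density $p$ and, at every $x\in[0,1]^d,$
\begin{align*}
(i)\ \ \E\big[|Y|^{2+\delta}\,\big|\,X=x\big]\le C,\qquad\qquad(ii)\ \ \ul p\le p(x)\le\ol p.
\end{align*}
\end{assumption}

The class $\mP=\mP(K,\beta,C,\delta,\ul p,\ol p)$ collects all pairs $(X,Y)$ for which Assumption \ref{ass} holds and $F\in\mD(K,\beta).$ It is empty unless $\ul p\le1\le\ol p,$ which we therefore suppose. The scale of the response is $a:=C^{1/(2+\delta)}.$

\section{Rates of convergence}
\label{sec.3}

We begin with the main theorem of \cite{SZ}, the upper bound, and then turn to its optimality.

\subsection{Upper bound}

The following statement contains \cite[Theorem 3]{SZ}. It is slightly stronger, since the bound holds at each value of the covariate.

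\begin{theorem}
\label{th.upper}
Let $\wh F_n$ be the estimator \eqref{eq.estimator} with $\lambda=\ul p\lambda_1(D)/2$ and $h=n^{-1/(2\beta+d)}.$ Set
\begin{align*}
\kappa:=2^dm^2\,\ol p,\qquad J:=2a\Big(1+\frac2\delta\Big),\qquad C_0:=\frac{\kappa d^\ell K+2\sqrt\kappa J}{\lambda}+2^\beta J.
\end{align*}
For all $n\ge1,$ $(X,Y)\in\mP$ and $x\in[0,1]^d,$
\begin{align}
\label{eq.pointwise}
\E\big\|\wh F_n(\cdot|x)-F(\cdot|x)\big\|_{L^1}\le C_0n^{-\beta/(2\beta+d)}.
\end{align}
Consequently,
\begin{align*}
\inf_{\wh F}\ \sup_{(X,Y)\in\mP}\mR(\wh F)\le\sup_{(X,Y)\in\mP}\mR(\wh F_n)\le C_0n^{-\beta/(2\beta+d)}.
\end{align*}
\end{theorem}

The idea is that both branches of \eqref{eq.estimator} have an error of the same form, namely at most $1/\lambda$ times the norm of an i.i.d.\ average. In the first branch, this is the average of the residuals from the Taylor polynomial of $F$ at $x.$ In the second branch, $D_n(x)$ is at distance at least $\lambda$ from its mean as soon as $h\le1/2.$ The average is then $D_n(x)-\E D_n(x),$ multiplied by the tail $|F(t|x)-\one(t\ge0)|.$ A centred local average has standard deviation of order $(nh^d)^{-1/2},$ and this is already the target rate. Hence no tail bound for $D_n(x)$ is needed, and empty windows require no separate treatment. Nor do we introduce the local polynomial weights, so their reproduction property, their moments and the conditioning on the design all drop out.

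The individual steps have precedents. The residual representation, and the comparison of $\lambda_1(D_n(x))$ with the entrywise fluctuations of $D_n(x),$ appear in Audibert and Tsybakov \cite[proof of Theorem 3.2]{AT}, where they lead to exponential inequalities for binary responses. Computing the variance of the entries of $D_n(x)$ is classical in asymptotic analysis \cite{FG}, whereas the finite-sample analyses \cite{AT,CST,SZ} use exponential concentration. Bounding a Wasserstein-$1$ error by an integral of standard deviations is also standard \cite{BL}. Dombry, Modeste and Pic \cite{DMP} use it to obtain the rate for $\beta\le1,$ where no matrix has to be inverted. Two recent articles allow multivariate responses, \cite{PMK} for Wasserstein losses with $\beta\le1$ and bounded $Y,$ and \cite{KTG} for arbitrary smoothness with weighted $L^2$ losses on characteristic functions. Neither setting includes Theorem \ref{th.upper}. Our contribution is to assemble the classical steps into the single inequality \eqref{eq.key}, from which the theorem follows by taking expectations.

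The argument also settles two details of the original proof. There, the eigenvalue bound is derived at the level $\ul p\lambda_1(D)/2^{d+1},$ which is below the stated threshold; a reflection gives the stated one. Moreover, the intermediate point in the Lagrange remainder depends on $t,$ so Definition \ref{def.smooth} does not apply to it directly. Lemma \ref{lem.taylor} avoids intermediate points.

\subsection{Lower bound}

In the Gaussian submodel of \cite{SZ}, the cdf depends nonlinearly on the regression function, and this is what makes Definition \ref{def.smooth} laborious to check. We keep the support of $Y$ fixed and move mass between its two halves instead. Let $X$ be uniform on $[0,1]^d.$ For $f\colon[0,1]^d\to[-1,1],$ let $Y$ given $X=x$ have the density
\begin{align}
\label{eq.submodel}
t\mapsto\frac{1+f(x)\operatorname{sign}(t)}{2a}\,\one(|t|\le a).
\end{align}
Then $Y$ is atomless, as required in the setting of \cite{SZ}, and Assumption \ref{ass} holds because $|Y|\le a.$ With $F_0$ the uniform cdf on $[-a,a],$ the conditional cdf is
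\begin{align*}
F_f(t|x)=F_0(t)-f(x)\frac{(a-|t|)_+}{2a}.
\end{align*}
The factor multiplying $f(x)$ has integral $a/2.$ For two such functions $f,g$ and every $\alpha$ for which the derivatives exist, including $\alpha=0,$ it follows that
\begin{align}
\label{eq.isometry}
\big\|\partial^\alpha F_f(\cdot|x)-\partial^\alpha F_g(\cdot|y)\big\|_{L^1}=\frac a2\big|\partial^\alpha f(x)-\partial^\alpha g(y)\big|.
\end{align}
This one identity translates both the smoothness condition and the loss into statements about $f.$ It leads to \cite[Theorem 6]{SZ} without a comparison to Gaussian regression.

\begin{theorem}
\label{th.lower}
There is a constant $c>0,$ depending only on $K,\beta,C,\delta$ and $d,$ such that for all $n\ge1,$
\begin{align*}
\inf_{\wh F}\ \sup_{(X,Y)\in\mP}\mR(\wh F)\ge cn^{-\beta/(2\beta+d)}.
\end{align*}
\end{theorem}

Model \eqref{eq.submodel} is an atomless version of the binary submodels that \cite{PDNT,DMP} use for $\beta\le1.$ Perturbations of a uniform conditional density also appear in \cite{PMK}. The testing step is Assouad's method combined with Le Cam's inequality for the Hellinger affinity, see \cite[Chapter 2]{Tsy}. It is short in this model, and we write it out.

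\section{Conclusion}
\label{sec.4}

The upper bound of \cite{SZ} needs only Taylor approximation, Markov's inequality and the variance of a sum, and the lower bound can be obtained within an affine family of bounded responses. The shorter proof also makes the role of the design visible. As Remark \ref{rem.design} shows, the bound on the risk persists for unbounded densities $p$ that are square integrable. The lower bound on $p$ is used once, to keep $\E D_n(x)$ above the threshold.

\appendix
\section{Proofs}

\noindent\textbf{Additional notation.} We write $u\wedge u'$ and $u\vee u'$ for the minimum and the maximum of two numbers. All integrands below are non-negative when integrals are exchanged, so Tonelli's theorem applies. The derivatives of $F$ are jointly measurable, being pointwise limits of difference quotients.

\subsection{Proof of the upper bound}

Fix $x\in[0,1]^d$ and $h>0.$ Let $B:=\B(x,h)\cap[0,1]^d,$ and denote the Taylor remainder at $x$ by
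\begin{align*}
R(t|y):=F(t|y)-\sum_{|\alpha|\le\ell}\frac{(y-x)^\alpha}{\alpha!}\partial^\alpha F(t|x).
\end{align*}
We use the fundamental theorem of calculus in the following form: if $g$ is differentiable at every point of $[u,u'],$ then $|g(u')-g(u)|\le\int_u^{u'}|g'|.$ Continuity of $g'$ is not required \cite[Theorem 7.21]{Rudin}.

\begin{lemma}
\label{lem.taylor}
If $F\in\mD(K,\beta),$ then $\|R(\cdot|y)\|_{L^1}\le d^\ell Kh^\beta$ for all $y\in B.$
\end{lemma}

\begin{proof}
Let $M_k$ be the supremum of $\|\partial^\alpha R(\cdot|y)\|_{L^1}$ over $|\alpha|=k$ and $y\in B.$ For $|\alpha|=\ell,$ we have $\partial^\alpha R(t|y)=\partial^\alpha F(t|y)-\partial^\alpha F(t|x),$ so $M_\ell\le Kh^\gamma.$ For $|\alpha|=k<\ell,$ we have $\partial^\alpha R(t|x)=0.$ Move from $x$ to $y$ one coordinate at a time, through the points $z_j(u):=(y_1,\dots,y_{j-1},u,x_{j+1},\dots,x_d)\in B.$ This gives
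\begin{align*}
|\partial^\alpha R(t|y)|\le\sum_{j=1}^d\int_{x_j\wedge y_j}^{x_j\vee y_j}\big|\partial_j\partial^\alpha R(t|z_j(u))\big|\,du.
\end{align*}
Integration over $t$ yields $M_k\le dhM_{k+1},$ and so $M_0\le(dh)^\ell Kh^\gamma.$\footnote{Mixed partial derivatives need not commute for this. If $\partial^\alpha$ is read strictly as $\partial_1^{\alpha_1}\cdots\partial_d^{\alpha_d},$ restrict the supremum defining $M_k,$ $k\ge1,$ to those $y$ with $y_i=x_i$ for all $i>i_\alpha:=\min\{i:\alpha_i>0\}.$ Only the terms $j\le i_\alpha$ then occur in the display. For these, $\partial_j\partial^\alpha$ is in the prescribed order and $z_j(u)$ obeys the corresponding restriction.}
\end{proof}

\begin{proof}[\textbf{\textit{Proof of Theorem \ref{th.upper}}}]
Abbreviate $D_n=D_n(x),$ let $\varepsilon_i(t):=\one(Y_i\le t)-F(t|X_i),$ and define
\begin{align*}
b(t):=\frac1{nh^d}\sum_{i=1}^nv_iR(t|X_i),\qquad s(t):=\frac1{nh^d}\sum_{i=1}^nv_i\varepsilon_i(t).
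\end{align*}
By Markov's inequality and Assumption \ref{ass} $(i),$ for all $y\in[0,1]^d,$
\begin{align}
\label{eq.tail}
F(t|y)\big(1-F(t|y)\big)\le\big|F(t|y)-\one(t\ge0)\big|\le w(t):=1\wedge\big(a/|t|\big)^{2+\delta}.
\end{align}
Note that $\int_\RR w\le\int_\RR\sqrt w=J.$

\medskip
\noindent\textbf{\ul{A pathwise inequality.}} We claim that, for every sample and every $t,$
\begin{align}
\label{eq.key}
\big|\wh F_n(t|x)-F(t|x)\big|\le\frac{\|b(t)\|_2+\|s(t)\|_2+w(t)\|D_n-\E D_n\|_2}{\lambda}+w(t)\one\big(h>\tfrac12\big).
\end{align}

Suppose first that $\lambda_1(D_n)\ge\lambda.$ With $\theta(t):=(h^{|\alpha|}\partial^\alpha F(t|x))_{|\alpha|\le\ell},$ the definition of $R$ gives $\one(Y_i\le t)=v_i^T\theta(t)+R(t|X_i)+\varepsilon_i(t)$ whenever $v_i\ne0.$ Substituting this into \eqref{eq.estimator} and using $V(0)^T\theta(t)=F(t|x),$ we find
\begin{align*}
\wh F_n(t|x)-F(t|x)=V(0)^TD_n^{-1}\big(b(t)+s(t)\big).
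\end{align*}
Since $\|V(0)\|_2=1$ and $D_n^{-1}$ has operator norm at most $1/\lambda,$ \eqref{eq.key} follows.

Suppose now that $z^TD_nz<\lambda$ for some unit vector $z.$ By \eqref{eq.tail}, the error is at most $w(t),$ which proves \eqref{eq.key} if $h>1/2.$ If $h\le1/2,$ then $B$ contains a cube of side $h$ with vertex $x.$ Reflecting coordinates of $u$ only changes the signs of entries of $V(u).$ Restricting the expectation to this cube therefore gives, for some diagonal matrix $S$ with diagonal entries $\pm1,$
\begin{align*}
z^T(\E D_n)z\ge\ul p\int_{[0,1]^d}\big(z^TSV(u)\big)^2\,du=\ul p\,(Sz)^TD(Sz)\ge2\lambda.
\end{align*}
Thus $\|D_n-\E D_n\|_2\ge z^T(\E D_n-D_n)z>\lambda,$ and \eqref{eq.key} holds again.

\medskip
\noindent\textbf{\ul{Taking expectations.}} The entries of $v_1$ lie in $[-1,1]$ and vanish unless $X_1\in B.$ Hence
\begin{align}
\label{eq.moments}
\E\|v_1\|_2^r\le m^2\,\PP\{X_1\in B\}\le\kappa h^d,\qquad r\in\{1,2,4\}.
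\end{align}
With $r=1,$ the triangle inequality and Lemma \ref{lem.taylor} give $\E\int_\RR\|b(t)\|_2\,dt\le\kappa d^\ell Kh^\beta.$ Both $s(t)$ and $D_n-\E D_n$ are sums of $n$ centred i.i.d.\ terms, so their variances add up entry by entry. Moreover, $\E[\varepsilon_1(t)^2|X_1]\le w(t)$ by \eqref{eq.tail}, $\|v_1v_1^T\|_2=\|v_1\|_2^2,$ and $(nh^d)^{-1}=h^{2\beta}.$ Therefore
\begin{align*}
\E\|s(t)\|_2^2\le\frac{w(t)\E\|v_1\|_2^2}{nh^{2d}}\le\kappa w(t)h^{2\beta},\qquad
\E\|D_n-\E D_n\|_2^2\le\frac{\E\|v_1\|_2^4}{nh^{2d}}\le\kappa h^{2\beta}.
\end{align*}
Take the expectation of \eqref{eq.key} and integrate over $t.$ By Jensen's inequality and $\one(h>1/2)\le(2h)^\beta,$
\begin{align*}
\E\big\|\wh F_n(\cdot|x)-F(\cdot|x)\big\|_{L^1}\le\frac{\kappa d^\ell K+\sqrt\kappa J+\sqrt\kappa J}{\lambda}\,h^\beta+J(2h)^\beta=C_0h^\beta.
\end{align*}
This is \eqref{eq.pointwise}. Integrating it against $p(x)\,dx$ bounds $\mR(\wh F_n).$
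\end{proof}

\begin{remark}[Unbounded design densities]
\label{rem.design}
The constant $\ol p$ enters only through \eqref{eq.moments}. So \eqref{eq.pointwise} remains true with $\kappa$ replaced by $\kappa(x):=m^2h^{-d}\,\PP\{X_1\in\B(x,h)\}.$ From $2p(x)p(y)\le p(x)^2+p(y)^2$ we get $\E\kappa(X)\le2^dm^2\int p^2.$ As $C_0$ is increasing and concave in $\kappa,$ the bound on $\mR(\wh F_n)$ holds for every density $p\ge\ul p,$ with $\int p^2$ in place of $\ol p.$
\end{remark}

\subsection{Proof of the lower bound}

\begin{proof}[\textbf{\textit{Proof of Theorem \ref{th.lower}}}]
Fix a non-zero, infinitely differentiable $\psi\colon\RR^d\to[0,1/2]$ with compact support in $(0,1)^d.$ Its derivatives are bounded and Lipschitz. After multiplying $\psi$ by a small constant, we may thus assume that those of order $\ell$ are $\gamma$-H\"older on $\RR^d$ with constant $K/a.$ Let $k:=\lceil n^{1/(2\beta+d)}\rceil.$ For $j\in\{0,\dots,k-1\}^d$ and a vector of signs $\omega=(\omega_j)_j,$ put
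\begin{align*}
Q_j:=\frac{j+(0,1)^d}{k},\qquad\psi_j(x):=k^{-\beta}\psi(kx-j),\qquad f_\omega:=\sum_j\omega_j\psi_j.
\end{align*}
The $\psi_j$ are supported in the disjoint cubes $Q_j,$ so $|f_\omega|\le1/2.$ Each $\psi_j$ satisfies the same H\"older bound as $\psi,$ and at most two of them contribute to a difference $\partial^\alpha f_\omega(x)-\partial^\alpha f_\omega(y).$ Hence $f_\omega$ satisfies that bound with constant $2K/a.$ By \eqref{eq.isometry}, model \eqref{eq.submodel} with $f=f_\omega$ belongs to $\mP.$ Write $q_\omega$ for the density of the whole sample in this model and $\E_\omega$ for the expectation.

Fix $j,$ and let $\omega'$ be $\omega$ with its $j$-th sign flipped. By \eqref{eq.submodel}, the bound $\int\psi_j^2\le k^{-2\beta-d}/4\le1/(4n)$ and Bernoulli's inequality,
\begin{align*}
\int\sqrt{q_\omega q_{\omega'}}=\bigg(\int_{[0,1]^d}\sqrt{1-\psi_j(x)^2}\,dx\bigg)^n\ge\Big(1-\frac1{4n}\Big)^n\ge\frac34.
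\end{align*}
The Cauchy--Schwarz inequality bounds the square of the left-hand side by $\int(q_\omega\wedge q_{\omega'})\int(q_\omega\vee q_{\omega'}).$ The second factor is at most $2,$ so $\int q_\omega\wedge q_{\omega'}\ge1/4.$

For an arbitrary estimator $\wh F,$ set $L_\omega(x):=\|\wh F(\cdot|x)-F_{f_\omega}(\cdot|x)\|_{L^1}.$ If $x\in Q_j,$ the triangle inequality and \eqref{eq.isometry} give $L_\omega(x)+L_{\omega'}(x)\ge a\psi_j(x)$ for every sample. Integrating against $q_\omega\wedge q_{\omega'},$ we obtain
\begin{align*}
\E_\omega L_\omega(x)+\E_{\omega'}L_{\omega'}(x)\ge\frac a4\psi_j(x).
\end{align*}
The map $\omega\mapsto\omega'$ is a bijection, so the average of $\E_\omega L_\omega(x)$ over all $\omega$ is at least $a\psi_j(x)/8.$ Integrate over $x\in Q_j$ and sum over $j.$ Since a maximum dominates an average,
\begin{align*}
\sup_{(X,Y)\in\mP}\mR(\wh F)\ge\max_\omega\int_{[0,1]^d}\E_\omega L_\omega(x)\,dx\ge\frac a8\,k^{-\beta}\int\psi.
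\end{align*}
Finally, $k\le2n^{1/(2\beta+d)},$ and the theorem follows with $c=2^{-\beta-3}a\int\psi.$
\end{proof}

\end{document}
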